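# On a Short Proof of Blind Source Extraction by High Order Cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p\ge 3$ be an integer, and consider an orthogonal mixture of independent sources with nonzero cumulants of order $p$. We give a short proof of the main result of Georgiev and Cichocki, who stated it for even $p\ge4$: the local maxima of the absolute cumulant on the unit sphere are exactly the vectors which extract one source, and from almost every starting point the normalized gradient iteration converges, up to sign, to one of them with order $p-1$. For the first assertion we hold the cumulant fixed and decrease the norm, which is a concave problem whatever the signs of the cumulants. For the second we show that the iterates form a subsequence of the ordinary power method for one symmetric matrix.

## 1 Introduction

In blind source extraction one has samples of a random vector

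$$\mathbf x(t)=\mathbf A\mathbf s(t) \tag{1}$$

and looks for $\mathbf w$ such that $\mathbf w^T\mathbf x(t)$ is one of the unobserved sources $s_1(t),\dots,s_n(t)$, up to sign. Throughout the paper we assume the following:

- $n\ge2$ and $p\ge3$ are integers;
- $\mathbf A$ is an orthogonal matrix with columns $\mathbf a_1,\dots,\mathbf a_n$;
- the sources are independent, have finite moments of order $p$, and $k_i=\mathbf{cum}_p(s_i)\neq0$ for all $i$.

The signs of the $k_i$ are arbitrary. Put $\varphi_p(\mathbf w)=\mathbf{cum}_p(\mathbf w^T\mathbf x)$ and consider the problem

$$\text{OP}(p):\qquad \text{maximize } |\varphi_p(\mathbf w)| \quad\text{subject to } \|\mathbf w\|=1 .$$

For $p=4$, extraction by maximizing the cumulant was studied in [3], and by a fixed point algorithm in [7]. Georgiev and Cichocki [5, Theorems 2 and 3] found the local maxima of OP($p$) for every even $p\ge4$ and gave an algorithm of order $p-1$; see also [6]. These two theorems are the result proved here. The separate results of [5] on cumulant matrices and time delays are not considered.

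The shortest earlier arguments known to us are the hidden convexity argument of Belkin, Rademacher and Voss [2], [11] for the maxima, and the explicit solution of the coordinate recursion [1], [7], [8] for the algorithm. Remarks 2 and 4 compare them with ours.

The only facts we take from the literature are that $\mathbf{cum}_p$ is homogeneous of degree $p$ and additive on independent variables [9]. By *coordinates* of $\mathbf w$ we always mean $c_i=\mathbf a_i^T\mathbf w$. Since $\mathbf w^T\mathbf x=\sum_i c_is_i$, these facts give

$$\varphi_p(\mathbf w)=\sum_{i=1}^n k_ic_i^p=\sum_{i=1}^n u_ic_i^2,\qquad\text{where } u_i=u_i(\mathbf w)=k_ic_i^{p-2}. \tag{2}$$

For $j=1,\dots,n$ define

$$W_j=\{\mathbf w:\ \|\mathbf w\|=1,\ |u_j|>|u_i|\ \text{ for all } i\ne j\}.$$

This is an open subset of the sphere which contains $\pm\mathbf a_j$, and $u_jc_j\ne0$ on it.

The following lemma exchanges the roles of the objective and the constraint in OP($p$).

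**Lemma 1** *If a unit vector $\mathbf w$ has at least two nonzero coordinates, then there are vectors $\mathbf v$ arbitrarily close to $\mathbf w$ with $\varphi_p(\mathbf v)=\varphi_p(\mathbf w)$ and $\|\mathbf v\|<1$.*

**Proof.** Let $c_ic_j\neq0$, $i\ne j$. We move a small amount $\tau$ from the term $z_j=k_jc_j^p$ of (2) to the term $z_i=k_ic_i^p$. That is, we form $\mathbf v(\tau)$ from $\mathbf w$ by multiplying $c_i$ by $(1+\tau/z_i)^{1/p}$ and $c_j$ by $(1-\tau/z_j)^{1/p}$. Then $\varphi_p(\mathbf v(\tau))=\varphi_p(\mathbf w)$, while

$$\|\mathbf v(\tau)\|^2=c_i^2(1+\tau/z_i)^{2/p}+c_j^2(1-\tau/z_j)^{2/p}+\text{const}.$$

Since $0<2/p<1$, this function of $\tau$ is strictly concave, so it has no local minimum at $\tau=0$. ■

**Theorem 2** *Under the assumptions stated after (1):*

*(a) the points of local maximum of OP($p$) are exactly the $n$ pairs $\pm\mathbf a_1,\dots,\pm\mathbf a_n$, and all of them are strict;*

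*(b) vectors $\mathbf w_1,\dots,\mathbf w_n$, taken one from each pair, are orthonormal, and the signals $\mathbf w_i^T\mathbf x(t)$ are the sources up to sign and permutation.*

**Proof.** (a) Let $\mathbf w$ be a local maximum. Then $\varphi_p(\mathbf w)\ne0$, since otherwise the nonzero homogeneous polynomial $\varphi_p$ would vanish on an open cone. If $\mathbf w$ had two nonzero coordinates, Lemma 1 would give unit vectors $\mathbf v/\|\mathbf v\|$ arbitrarily close to $\mathbf w$ with

$$|\varphi_p(\mathbf v/\|\mathbf v\|)|=|\varphi_p(\mathbf w)|/\|\mathbf v\|^{p}>|\varphi_p(\mathbf w)| .$$

Hence $\mathbf w=\pm\mathbf a_j$ for some $j$.

Conversely, (2) expresses $\varphi_p$ on the sphere as a weighted average of the $u_i$. So for every $\mathbf w\in W_j$ other than $\pm\mathbf a_j$,

$$|\varphi_p(\mathbf w)|\le|u_j|=|k_j||c_j|^{p-2}<|k_j|=|\varphi_p(\pm\mathbf a_j)| .$$

(b) The $\mathbf a_j$ are orthonormal, so $\mathbf a_j^T\mathbf x(t)=s_j(t)$ by (1). ■

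**Remark 1** The "$n$ solutions" in [5, Theorem 2] have to be read as local maxima counted up to sign. The condition $k_i\ne0$ is implicit there and is necessary: as the proof shows, unless $\varphi_p\equiv0$, a column with $\varphi_p(\mathbf a_i)=k_i=0$ is not a local maximum.

**Remark 2** In [5] all critical points are found by Lagrange multipliers and then tested by second order conditions. The argument of [11] avoids this by taking the $c_i^2$ as variables, which makes the *constraint* linear. For even $p$ and positive $k_i$ the objective then becomes strictly convex on a simplex, and that argument is as short as Lemma 1. With mixed signs, which the full theorem allows, the objective is in general neither convex nor concave, and a further argument is needed. That case, for more general contrast functions, is [2, Theorem 2.6].

Lemma 1 takes the $k_ic_i^p$ as variables, which makes the *objective* linear. All the curvature is then in the norm, which does not depend on the signs, so no cases arise. The principle that strict concavity forces sparse local minima under linear constraints is borrowed from $\ell_q$ minimization with $0<q<1$ (see [4]); here $q=2/p$.

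## 2 The algorithm as a linear power method

Starting from a unit vector $\mathbf w(0)$, the algorithm of [5] computes

$$\mathbf w(l+1)=\frac{\varphi_p'(\mathbf w(l))}{\|\varphi_p'(\mathbf w(l))\|},\qquad y_l(t)=\mathbf w(l)^T\mathbf x(t),\qquad l=0,1,\dots, \tag{3}$$

where $\varphi_p'$ is the gradient.

**Theorem 3** *Let the assumptions stated after (1) hold, and let $W_0=W_1\cup\dots\cup W_n$.*

*(a) The complement of $W_0$ in the unit sphere has surface measure zero.*

*(b) If $\mathbf w(0)\in W_j$, $1\le j\le n$, then (3) is well defined, and there are signs $\sigma_l=\pm1$ such that $\varepsilon_l=\|\sigma_l\mathbf w(l)-\mathbf a_j\|\to0$. For every $t$,*

$$|\sigma_ly_l(t)-s_j(t)|\le\varepsilon_l\|\mathbf x(t)\|\to0 .$$

*(c) The convergence in (b) has order $p-1$: either $\mathbf w(0)=\pm\mathbf a_j$ and all $\varepsilon_l$ are zero, or $\varepsilon_{l+1}/\varepsilon_l^{\,p-1}$ has a finite positive limit.*

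**Proof.** (a) Outside $W_0$ we have $|u_i|=|u_j|$ for some $i\ne j$. Each such equation defines two hyperplanes, $c_i=\pm|k_j/k_i|^{1/(p-2)}c_j$, and a hyperplane meets the sphere in a set of measure zero.

(b) Let $c_i$ and $u_i$ refer to the starting point $\mathbf w=\mathbf w(0)$, and fix the matrix

$$\mathbf H=\sum_{i=1}^n u_i\,\mathbf a_i\mathbf a_i^T .$$

For every integer $N\ge0$ we have $k_i(u_i^Nc_i)^{p-1}=u_i^{(p-1)N+1}c_i$. By (2), this says that

$$\varphi_p'(\mathbf H^N\mathbf w)=p\,\mathbf H^{(p-1)N+1}\mathbf w. \tag{4}$$

No vector $\mathbf H^N\mathbf w$ is zero, as its $j$-th coordinate is $u_j^Nc_j$. Since $\varphi_p'$ is homogeneous, (4) shows that (3) is well defined and that

$$\mathbf w(l)=\frac{\mathbf H^{N_l}\mathbf w}{\|\mathbf H^{N_l}\mathbf w\|},\qquad N_0=0,\quad N_{l+1}=(p-1)N_l+1 . \tag{5}$$

Let $\sigma_l$ be the sign of $u_j^{N_l}c_j$. The angle $\theta_l$ between $\sigma_l\mathbf w(l)$ and $\mathbf a_j$ lies in $[0,\pi/2)$, and

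$$\tan^2\theta_l=\sum_{i\ne j}\Big(\frac{c_i}{c_j}\Big)^2\Big(\frac{u_i}{u_j}\Big)^{2N_l}. \tag{6}$$

This tends to zero, because $\rho=\max_{i\ne j}|u_i/u_j|<1$. Hence $\varepsilon_l=2\sin(\theta_l/2)\to0$. The bound for the signals is the Cauchy–Schwarz inequality applied to $(\sigma_l\mathbf w(l)-\mathbf a_j)^T\mathbf x(t)$.

(c) If $\mathbf w=\pm\mathbf a_j$, the sum (6) is zero. Otherwise $\rho>0$, and the terms with $|u_i/u_j|=\rho$ dominate (6). They have $c_i\neq0$, so $\varepsilon_l\sim\tan\theta_l\sim C\rho^{N_l}$ for some $C>0$. By the recursion for $N_l$,

$$\varepsilon_{l+1}/\varepsilon_l^{\,p-1}\to\rho\,C^{2-p}. \qquad ■$$

**Remark 3** The condition $\mathbf w\in W_j$ says that $j$ is the only index maximizing $|c_i||k_i|^{1/(p-2)}$. Thus $W_0$ is the set in [5, Theorem 3], once the absolute value of $c_i$, missing there, is restored. It is needed: for $p=4$, $k_1=k_2=1$ and $(c_1,c_2)=(3/5,-4/5)$, the iterates tend to $-\mathbf a_2$, although $c_1>c_2$.

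Also, the sign in the limit $\pm s_j(t)$ must be allowed to depend on $l$. For even $p$ the number $N_l$ has the parity of $l$, so $\sigma_l=(\operatorname{sign}k_j)^l\operatorname{sign}c_j$. The sign is constant if $k_j>0$ and alternates if $k_j<0$.

**Remark 4** By (2), $p(p-1)\mathbf H$ is the Hessian of $\varphi_p$ at $\mathbf w(0)$. Its factorization through $\mathbf A$ is standard (see e.g. [10]). So $W_0$ consists of the starting points at which the Hessian has a strictly dominant eigenvalue, and the algorithm extracts the corresponding eigenvector. By (5), $l$ steps of (3) equal

$$N_l=1+(p-1)+\dots+(p-1)^{l-1}$$

steps of the linear power method, which explains the order $p-1$.

Written in coordinates, (5) is the known explicit solution of the recursion, and we do not claim that formula. Versions of it are due to Shalvi and Weinstein [8] and appear in [7], in [5, formula (13)] and, for $p=3$, in the proof of [1, Lemma 5.1]. The simplification lies in reading it as a power of one fixed matrix, a reading we have not seen elsewhere. The identity (4) replaces the rescaling by fractional powers of the cumulants and the recursion for signed coordinate ratios in [5, (7)–(13)]. What remains is the usual estimate (6) for the matrix power method.

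## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, "Tensor decompositions for learning latent variable models". *J. Machine Learning Research*, 15: 2773–2832, 2014.

[2] M. Belkin, L. Rademacher and J. Voss, "Eigenvectors of orthogonally decomposable functions". *SIAM J. Computing*, 47, 2018; arXiv:1411.1420.

[3] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: a deflation approach". *Signal Processing*, 45: 59–83, 1995.

[4] D. Ge, X. Jiang and Y. Ye, "A note on the complexity of $L_p$ minimization". *Mathematical Programming*, 129: 285–299, 2011.

[5] P. Georgiev and A. Cichocki, "On some new ideas and algorithms for independent component analysis". *RIMS Kôkyûroku*, 1246: 19–30, 2002.

[6] P. Georgiev, P. Pardalos and A. Cichocki, "Algorithms with high order convergence speed for blind source extraction". *Computational Optimization and Applications*, 2007; doi:10.1007/s10589-007-9031-2.

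[7] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis". *Neural Computation*, 9: 1483–1492, 1997.

[8] O. Shalvi and E. Weinstein, "Super-exponential methods for blind deconvolution". *IEEE Trans. Information Theory*, 39: 504–519, 1993.

[9] A. N. Shiryaev, *Probability*. Graduate Texts in Mathematics, Springer, 1996.

[10] J. Voss, M. Belkin and L. Rademacher, "A pseudo-Euclidean iteration for optimal recovery in noisy ICA". arXiv:1502.04148, 2015.

[11] J. Voss, M. Belkin and L. Rademacher, "The hidden convexity of spectral clustering". *Proc. 30th AAAI Conference on Artificial Intelligence*, 2016; full version arXiv:1403.0667.
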